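# Optimal Rates for Doubly Stochastic Penalty Methods in Convex Bilevel Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel hyperparameter problem with $d$ model parameters can be rewritten as a single-level problem with $d$ constraints. Shi and Gu (2021) sample one validation instance and one constraint per step. In the convex case, they state the rate $O(1/\sqrt K)$ for both the objective gap and the squared Euclidean constraint residual. In this paper, we determine the best possible rates. When the constraint Jacobian is Lipschitz in spectral norm, our method keeps the objective gap at $O(1/\sqrt K)$ and reduces the squared residual to $O(d^5/K^5+d^3/K^4)$. Equivalently, residual $\delta$ costs $O(d\delta^{-2/5}+d^{3/4}\delta^{-1/2})$ single-constraint queries, compared with $O(d\delta^{-1/2})$ for accelerated methods that use the full Jacobian. We prove a matching lower bound for all randomized algorithms, with no logarithmic gap, and show that uniform sampling cannot attain it. Both bounds extend to Hölder continuous Jacobians, including the bounded-gradient setting of Shi and Gu. The residual of a nonaffine constraint is measured from one side, which we show to be unavoidable in general.

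## Introduction

The performance of a learning algorithm depends on hyperparameters such as regularization strengths and sample weights. Choosing them is a bilevel problem: the lower level trains the model, and the upper level evaluates it on validation data. With many hyperparameters, the usual approach is to differentiate the validation loss through the training procedure (Franceschi et al. 2017) or through its optimality condition (Pedregosa 2016).

Mehra and Hamm (2019) instead impose the lower-level optimality condition as a constraint and penalize it. This creates one constraint per model parameter, and the gradient of each constraint is a row of the lower-level Hessian. To avoid evaluating all rows, Shi and Gu (2021) proposed DSGPHO, which samples one row and one validation instance per step. Their main theorem, modeled on Xu (2020), states that for convex objective and constraint functions, the objective gap and the squared Euclidean residual are $O(1/\sqrt K)$ after $K$ steps.

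The objective rate cannot be improved, because the validation gradients are noisy. The constraints, however, are evaluated exactly, and their residual can decrease much faster. For smooth problems, accelerated methods that read all $d$ rows per iteration reach residual $\delta$ with $O(d\delta^{-1/2})$ row queries (Nesterov 2018; Zhang and Lan 2022). To our knowledge, it was not known how far row sampling can improve this bound.

To answer this question, we propose an accelerated doubly stochastic penalty method (ADSP). It predicts the multipliers from a linear model of the constraints and samples rows in proportion to them. The model is rebuilt when the iterate has moved too far. Table 1 compares the resulting bound with earlier ones.

| Method | Choice of rows | Row queries for residual $\delta$ |
|---|---|---|
| DSGPHO (Shi and Gu 2021), as stated | uniform | $O(d^2\delta^{-4})$ |
| Accelerated linearization (Zhang and Lan 2022) | all | $O(d\delta^{-1/2})$ |
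| Ball acceleration (Carmon et al. 2024) | adaptive | $\tilde O(d^{7/6}\delta^{-1/3}+d\delta^{-2})$ |
| **ADSP** (Theorem 3) | adaptive | $O(d\delta^{-2/5}+d^{3/4}\delta^{-1/2})$ |
| **Lower bound** (Theorem 4) | arbitrary | $\Omega(d\delta^{-2/5}+d^{3/4}\delta^{-1/2})$ |
| **Lower bound** (Theorem 4) | uniform or all | $\Omega(d\delta^{-1/2})$ |

Table 1: Complexity for a Lipschitz Jacobian, showing only $d$ and $\delta$. The second method needs an exact smooth objective. The third is applied to the feasibility problem, by reducing the largest violation to $\delta/\sqrt d$.

**Contributions**

1. We give a method that attains the optimal numbers of validation queries and row queries simultaneously, for every Hölder exponent $\nu\in[0,1]$ of the Jacobian.
2. We prove the matching lower bound on row queries, using bilevel problems with a strongly convex lower level. We also show that uniform sampling gives no worst-case gain over the full-Jacobian rate.
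3. We show that convexity alone cannot give a two-sided residual bound for nonaffine constraints. We recover such a bound when their multipliers are positive.

## Related Works

We first review methods that sample constraints. Xu (2020) proves $O(1/\sqrt K)$ rates for the objective gap and the average violation of convex inequalities. Fercoq et al. (2019) obtain this rate, up to a logarithm, for the root mean square violation of linear inclusion constraints. Thus a squared residual of order $1/K$ is already known in related settings, and our main gains are for $\nu>0$. Wei, Haskell, and Zhao (2020) adapt the sampling distribution to the multipliers. Variance reduction for constrained finite sums is studied by Gharehmohammadlou and Boob (2026) and by Lu and Xiao (2026). The latter also require the feasibility tolerance to hold surely.

The closest work concerns minimizing the maximum of $d$ smooth convex functions to accuracy $\varepsilon$. Carmon et al. (2021) prove the lower bound $\Omega(d\varepsilon^{-1/3}+\sqrt{d/\varepsilon})$. Carmon et al. (2024) obtain $\tilde O(d\varepsilon^{-1/3}+\varepsilon^{-2})$ by combining ball acceleration (Carmon et al. 2020) with linear models of the function values. We use both ideas. Our bound does not follow by reduction to the maximum, since this requires $\varepsilon=\delta/\sqrt d$. For example, at $\delta=1/d$ their lower bound is $d^{3/2}$, the same as full linearization, while ADSP needs $O(d^{7/5})$ queries.

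Recent complexity results for nonconvex bilevel problems (Gu, Wu, and Yang 2026; Pan and Yang 2026; Zhou and Niu 2026) count whole gradients of sampled losses. They do not address the sampling of lower-level coordinates.

## Preliminaries

### Bilevel Hyperparameter Optimization

Let $u\in U\subseteq\mathbb R^m$ be the hyperparameters and $v\in V\subseteq\mathbb R^d$ the model parameters, with $U,V$ closed and convex. The problem is

$$\min_{u\in U} f(u,v)\quad\text{s.t.}\quad v\in\arg\min_{v'\in V}g(u,v').\tag{1}$$

Write $w=(u,v)$ and $W=U\times V$. If $g(u,\cdot)$ is convex and its minimizers are interior, then (1) becomes

$$f^*=\min_{w\in W}f(w)\quad\text{s.t.}\quad c(w):=\nabla_vg(w)=0.\tag{2}$$

We assume that $c$ is continuously differentiable, with Jacobian $J$. Unmarked norms are Euclidean for vectors and spectral for matrices. A *row query* $(j,w)$ returns $c_j(w)$ and $\nabla c_j(w)$. A *validation query* returns a stochastic subgradient $\tilde\nabla f(w)$. Queries and outputs lie in $W$.

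Convex functions $c_j$ need not make the equalities in (2) convex. This limits what any algorithm can guarantee.

**Proposition 1.** *For every algorithm making at most $K$ row queries, there is an instance of (2) with $d=1$ on which its output $\bar w$ satisfies*
$$\mathbb E[f(\bar w)-f^*]+\mathbb E\|c(\bar w)\|^2\ge 1/256 .$$
*In this instance $f,g$ are twice continuously differentiable, $f,c$ are convex, and zero is a Lagrange multiplier. The diameter of $W$ and the values and gradients of $f,c$ on $W$ are bounded by absolute constants.*

Therefore, for nonaffine constraints, Theorem 3 of Shi and Gu (2021) needs either a further hypothesis or the one-sided residual used by Xu (2020). We treat both options. Let $I$ be a known, possibly empty, set of indices of affine constraints. Let $Z=\{z\in\mathbb R^d:z_j\ge0\text{ for }j\notin I\}$, and let $P$ be the projection onto $Z$. The *residual* is

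$$\rho(w)=\|Pc(w)\|=\Big(\sum_{j\in I}c_j(w)^2+\sum_{j\notin I}[c_j(w)]_+^2\Big)^{1/2}.\tag{3}$$

For a quadratic $g$ we can put every index in $I$, and then $\rho=\|c\|$. Corollary 1 bounds $\|c\|$ for nonaffine constraints.

### Penalty Method

For a penalty parameter $\mu>0$, we minimize $\Phi_\mu=f/\mu+\rho$. We smooth the norm as in Nesterov (2005). For $B>0$, set

$$\Psi(h)=\max_{z\in Z,\ \|z\|\le1}\Big\{\langle z,h\rangle-\frac B2\|z\|^2\Big\},\qquad \nabla\Psi(h)=\frac{Ph}{\max\{B,\|Ph\|\}}.\tag{4}$$

This is the quadratic penalty $\|Ph\|^2/(2B)$, continued linearly beyond $\|Ph\|=B$. It is convex, and its gradient is $1/B$-Lipschitz. The definition gives

$$\Psi(0)=0,\qquad \Psi(h)\ge\|Ph\|-B/2,\qquad \Psi(h+h')\le\Psi(h)+\|Ph'\|.\tag{5}$$

## Proposed Method

The inputs are tolerances $\epsilon,\delta>0$, a point $w^{\rm in}\in W$, and the constants $\sigma,L,\ell,\nu,R$ of Assumptions 1–3 below. We work on $\mathcal W=\{w\in W:\|w-w^{\rm in}\|\le R\}$. Set $\gamma=\delta/128$, and let $T$ be the least positive integer such that

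$$LR^{1+\nu}T^{-(2+3\nu)/2}\le\gamma,\qquad \ell R^{1+\nu}d^{-\nu/2}T^{-(1+3\nu)/2}\le\gamma.\tag{6}$$

Set $B=\gamma T^2$, $\lambda=9B/R^2$ and $r=R/\sqrt T$.

A *run* uses a fixed $\mu$ and consists of *epochs*. It maintains an average $x$, its weight $A$, and a center $w$. An epoch starts at $w_0=w$ and takes $a>0$ with $a^2=A+a$. At an inner iterate $w_t$, it computes

$$y_t=\frac{Ax+aw_t}{a^2},\qquad \hat h_t=a^2c(y_0)+aJ(y_0)(w_t-w_0),\qquad z_t=\nabla\Psi(\hat h_t).\tag{7}$$

Here $\hat h_t$ predicts $h_t:=a^2c(y_t)$. Once all rows have been read at $y_0$, the multiplier $z_t$ needs no further query.

Next, we form the doubly stochastic gradient. Algorithm 1 specifies a reference point $s$, a sample budget $N$ and a maximal epoch length $M$. Draw independent Bernoulli variables $\alpha_t,\alpha'_t$ with means $N/(TM)$ and $d/M$. Independently, draw a row $j$ with probability $|z_{t,j}|/\|z_t\|_1$. Let

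$$p_t=\alpha_t\frac{TM}{N\mu}\tilde\nabla f(w_t)+J(s)^\top z_t+\alpha'_t\frac{M}{d}\|z_t\|_1\big(\nabla c_j(y_t)-\nabla c_j(s)\big).\tag{8}$$

The last term is zero if $z_t=0$. Each oracle is called only when its Bernoulli variable equals one.

**Algorithm 1** ADSP

1. Set $\mu=\epsilon/\delta$.
2. Set $N=(\sigma R/(\mu\gamma))^2$, $A=0$ and $x=w=w^{\rm in}$.
3. While $A<T^2$:
   - Set $a=(1+\sqrt{1+4A})/2$ and $w_0=w$. Set $s=x$ if $A\ge1$, and $s=y_0$ otherwise.
   - Query all rows at $y_0$ and $s$. Set $M=\lceil\max\{d,\ N/T,\ \|J(s)\|^2R^2/(\gamma^2T)\}\rceil$.
   - Iterate $w_{t+1}=\mathrm{Proj}_{\mathcal W}\big(w_t-\frac{a}{\lambda M}p_t\big)$. Stop at the first $\tau\ge1$ with $\tau=M$ or $\|w_\tau-w_0\|>r$.
   - With $\theta=\tau/(2M)$, replace $(A,x,w)$ by
   $$A^+=A+\theta a,\qquad x^+=\frac1{A^+}\Big(Ax+\frac a{2M}\sum_{t<\tau}w_t\Big),\qquad w^+=\frac{w_0+w_\tau}2 .$$
4. Query all rows at $x$. If $\rho(x)\le\delta$, return $\bar w=x$. Otherwise double $\mu$ and go to step 2.

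Several ingredients have earlier sources. The points $y_t$ and the linear prediction follow Carmon et al. (2024), and accepting a fraction of the weight $a$ follows Carmon et al. (2022). The reference point comes from SVRG (Johnson and Zhang 2013), and we cancel its variance as in Katyusha (Allen-Zhu 2017). Calling two oracles at different frequencies is the idea of gradient sliding (Lan 2016). The midpoint is the classical averaging step of Krasnoselskii (1955).

Two observations give the sharp bound. First, the prediction error enters the analysis only through its squared Euclidean norm, so the errors of $T$ epochs cost a factor $\sqrt T$. Second, the midpoint turns every early exit into a decrease of the potential. No subproblem has to be solved accurately, which avoids logarithmic factors.

## Convergence Analysis

We use the following assumptions. All proofs are in the appendix.

**Assumption 1.** *The function $f$ is convex on $W$. Given the past, $\tilde\nabla f(w)$ has mean $f'(w)\in\partial f(w)$ and second moment at most $\sigma^2$, where $\sigma>0$.*

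**Assumption 2.** *Each $c_j$ is convex. For some $\nu\in[0,1]$ and $0<\ell\le L$, and all $j$ and $w,w'\in\mathbb R^{m+d}$,*
$$\|J(w)-J(w')\|\le L\|w-w'\|^\nu,\qquad\|\nabla c_j(w)-\nabla c_j(w')\|\le\ell\|w-w'\|^\nu .$$
*If $\nu=0$, this is required only on $W$.*

**Assumption 3.** *Problem (2) has a solution $w^*\in\mathcal W$. There is $z^*\in Z$ with $f(w)+\langle z^*,c(w)\rangle\ge f^*$ for all $w\in W$.*

One can always take $\ell=L$. An $L$-Lipschitz Hessian of $g$ gives the two inequalities with $\nu=1$. The bound $\|\nabla c_j\|\le G$ of Shi and Gu gives them with $\nu=0$, $\ell=2G$ and $L=2\sqrt d\,G$. Assumption 3 is the saddle point condition of Xu (2020), with the factor $1/d$ absorbed into $z^*$. The algorithm does not need $z^*$.

Let $D(x,y)=c(x)-c(y)-J(y)(x-y)$, and let $\mathbb E_t$ denote expectation given everything before the draws of step $t$. We first bound the prediction error and the second moment of (8).

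**Lemma 1.** *Under Assumptions 1 and 2, for $t<\tau$ we have $\|h_t-\hat h_t\|\le2B/\sqrt T$ and $\mathbb E_tp_t=f'(w_t)/\mu+J(y_t)^\top z_t$. Moreover,*
$$\frac{a^2}{2\lambda M}\mathbb E_t\|p_t\|^2\le\frac{2B}T+A\langle z_t,D(x,y_t)\rangle+\frac{2B}3\mathbf 1\{A<1\}.$$

Let $w_\mu$ minimize $\Phi_\mu$ on $\mathcal W$, with value $\Phi_\mu^*$. The next inequality contains the same term in $D$ with the opposite sign.

**Lemma 2.** *Under Assumptions 1 and 2, let $Q_t=a\big(f(w_t)/\mu-\Phi^*_\mu\big)+\Psi(h_t)-\Psi(Ac(x))$. For $t<\tau$,*
$$Q_t\le a\langle\mathbb E_tp_t,w_t-w_\mu\rangle-A\langle z_t,D(x,y_t)\rangle+\frac{2B}T .$$

Together, the lemmas control one epoch in terms of the potential
$$\mathcal H=A\big(f(x)/\mu-\Phi^*_\mu\big)+\Psi(Ac(x))+\frac\lambda2\|w-w_\mu\|^2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, conditionally on the start of an epoch,*
$$\mathbb E\Big[\mathcal H^++\frac\lambda8\|w_\tau-w_0\|^2\Big]\le\mathcal H+\Big(\frac{4B}T+\frac{2B}3\mathbf 1\{A<1\}\Big)\mathbb E\theta .$$

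Summing over epochs bounds both the error and the cost of a run.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\mu>0$, steps 2–3 produce $x$ with $\mathbb E\Phi_\mu(x)-\Phi^*_\mu\le16\gamma$. In expectation they use at most $45dT$ row queries and $5N$ validation queries.*

We can now state the main result. All constants in $O(\cdot)$ are absolute.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 stops almost surely, and its output satisfies*
$$\rho(\bar w)\le\delta,\qquad\mathbb E|f(\bar w)-f^*|\le\epsilon/2+3\|z^*\|\delta .$$
*The expected number of validation queries is $O(\sigma^2R^2/\epsilon^2)$. With $i_0=\lceil\log_2\max\{1,2\|z^*\|\delta/\epsilon\}\rceil$, the expected number of row queries is*
$$(1+i_0)\cdot O\Bigg(d+d\Big(\frac{LR^{1+\nu}}\delta\Big)^{\frac2{2+3\nu}}+d^{\frac{1+2\nu}{1+3\nu}}\Big(\frac{\ell R^{1+\nu}}\delta\Big)^{\frac2{1+3\nu}}\Bigg).\tag{9}$$
*In particular, if $\|z^*\|\delta\le\epsilon/6$, then $i_0=0$ and the expected objective error is at most $\epsilon$.*

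**Remark 1.** For $K\ge d$, choose
$$\epsilon=\frac{\sigma R}{\sqrt K},\qquad\delta=R^{1+\nu}\Big(\frac dK\Big)^{\frac{1+3\nu}2}\Big(L\sqrt{d/K}+\ell d^{-\nu/2}\Big).$$
The ratio $\delta/\epsilon$ is nonincreasing in $K$, so $i_0$ stays bounded. It is eventually zero if $\nu>0$. With $O(K)$ validation queries and $O((1+i_0)K)$ row queries, the objective error is of order $1/\sqrt K$, and

$$\rho(\bar w)^2\le\begin{cases}8G^2R^2\,(d^3/K^2+d/K)&\text{if }\|\nabla c_j\|\le G\text{ on }W,\\[2pt] 2R^4\,(L^2d^5/K^5+\ell^2d^3/K^4)&\text{if }\nu=1.\end{cases}$$

These residual bounds hold with probability one.

The next result returns to the equalities in (2) and to the objective of (1).

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose $z_j^*\ge z_{\min}>0$ for all $j\notin I$. Execute Algorithm 1 twice independently, and keep the output with the smaller $\|c\|$. The objective bound of Theorem 3 at most doubles, and*
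$$\mathbb E\|c(\bar w)\|^2\le\Big(\delta+\frac{\epsilon/2+4\|z^*\|\delta}{z_{\min}}\Big)^2 .$$
*With the choices of Remark 1, this is of order $1/K$.*

*(b) Suppose that for each $u\in U$ there are $v^*(u)\in V$ and $z(u)\in Z$ with $c(u,v^*(u))=0$, $\|z(u)\|\le\Lambda$, and $0\in\partial_vf+\nabla^2_{vv}g\,z(u)$ at $(u,v^*(u))$. Then the output $(\bar u,\bar v)$ of Algorithm 1 satisfies*
$$\mathbb Ef(\bar u,v^*(\bar u))-f^*\le\epsilon/2+(3\|z^*\|+\Lambda)\delta .$$

**Remark 2.** The proof of Theorem 3 uses feasibility only through $\rho(w^*)=0$, and does not use that $c$ is a gradient. It therefore also covers convex programs with inequalities and affine equalities.

**Remark 3.** Our bounds count oracle calls. ADSP stores two Jacobians, so it needs more memory than DSGPHO. A run takes $O(dT+N+R^2\max_{\mathcal W}\|J\|^2/\delta^2)$ inner steps. Each step uses one projection and two products with stored matrices.

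## Lower Bounds

We now show that both accuracy-dependent terms in (9) are necessary. Call an algorithm *uniform* if, on every instance, all rows are queried equally often in expectation. This includes every combination of full passes and uniform row sampling.

**Theorem 4.** *Fix $d\ge1$, $\nu\in[0,1]$ and $\sigma,L,R,\epsilon,\delta>0$ with $\kappa:=LR^{1+\nu}/\delta>1200$. Consider all instances, in all dimensions $m$, that satisfy Assumptions 1–3 with $\ell=L$ and $z^*=0$. Suppose that on each of them a randomized algorithm uses at most $K$ row queries in expectation and achieves $\mathbb Ef(\bar w)-f^*\le\epsilon$ and $\mathbb E\rho(\bar w)\le\delta$. Then*
$$K=\Omega\Big(d\,\kappa^{\frac2{2+3\nu}}+d^{\frac{1+2\nu}{1+3\nu}}\kappa^{\frac2{1+3\nu}}\Big).$$
*If the algorithm is uniform, then $K=\Omega(d\,\kappa^{2/(1+3\nu)})$. Both statements hold even if $f$ is known and $g(u,\cdot)$ is a strongly convex quadratic on $V=\mathbb R^d$.*

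For small $\epsilon/(\sigma R)$, the $\Omega(\sigma^2R^2/\epsilon^2)$ lower bound on stochastic gradient queries is classical and holds without constraints (Nemirovski and Yudin 1983). Hence both counts in Theorem 3 are optimal for $\ell=L$ and $\|z^*\|\delta\le\epsilon/6$. When $\nu=1$, adaptive sampling saves a factor of order $\min\{\kappa^{1/10},d^{1/4}\}$ over the rate $d\kappa^{1/2}$, and no algorithm saves more.

## Conclusion

We determined the query complexity of the convex doubly stochastic penalty formulation for the Euclidean residual. With a Lipschitz Jacobian, the optimal number of row queries is $\Theta(d\delta^{-2/5}+d^{3/4}\delta^{-1/2})$, and it is attained together with the optimal number of validation queries. The results are theoretical, and we report no experiments. Two questions remain open here: the sharp first term when $\ell$ is much smaller than $L$, and whether the optimal rate is possible with $O(d+m)$ memory.

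## Appendix

### Proof of Proposition 1

Let $m=8(K+1)$, let $U$ be the unit ball, and let $V=[-1,1]$. Draw $i$ uniformly from $\{1,\dots,m\}$ and set
$$g=\tfrac12v^2+v\,[u_i-\tfrac12]_+^3,\qquad f=(v+\tfrac18)^2 .$$
Then $c=v+[u_i-\frac12]_+^3$. The point $(e_i,-\frac18)$ is feasible and minimizes $f$ on $W$. So $f^*=0$, and all the stated properties hold.

Run the algorithm against the oracle of the function $v$ in place of $c$. Each query, and the output, has at most four coordinates of $u$ above $1/2$. With probability at least $1/2$, the index $i$ is not among these at most $4(K+1)$ coordinates. On this event the run agrees with the true run, and
$$f(\bar w)+c(\bar w)^2=(\bar v+\tfrac18)^2+\bar v^2\ge\tfrac1{128}.$$
Averaging shows that some $i$ gives the claim. ∎

### Proof of Lemma 1

All iterates lie in $\mathcal W$. By convexity, $D\ge0$ componentwise, and $D_j=0$ for $j\in I$. Hence $\langle z,D\rangle=\sum_j|z_j|D_j\ge0$ for $z\in Z$. Also $1\le a\le1+\sqrt A$. This gives $a\le2T$ in every epoch, and $a^2=A+a\le3A$ when $A\ge1$.

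*Prediction error.* We have $h_t-\hat h_t=a^2D(y_t,y_0)$, and $\|y_t-y_0\|\le r/a$ for $t<\tau$. Integrating the Jacobian along the segment and using (6),
$$\|h_t-\hat h_t\|\le La^{1-\nu}r^{1+\nu}\le2LR^{1+\nu}T^{(1-3\nu)/2}\le2\gamma T^{3/2}=2B/\sqrt T .$$

*Mean.* The last term of (8) has mean $\sum_j|z_{t,j}|(\nabla c_j(y_t)-\nabla c_j(s))$. The differences vanish on $I$, and $z_{t,j}\ge0$ elsewhere. So this mean is $(J(y_t)-J(s))^\top z_t$, which gives the formula for $\mathbb E_tp_t$.

*Second moment.* We claim that for all $q>0$ and $y,y'\in\mathcal W$,
$$\|\nabla c_j(y)-\nabla c_j(y')\|^2\le2\ell q^{\nu-1}D_j(y,y')+\ell^2q^{2\nu}.\tag{10}$$
For $\nu=0$ this is immediate. For $\nu>0$, we use the quadratic majorization of Nesterov (2015). Let $e=\nabla c_j(y)-\nabla c_j(y')\ne0$. The function $D_j(\cdot,y')$ is nonnegative and has gradient $e$ at $y$. Moving a distance $b$ from $y$ in direction $-e$ gives
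$$0\le D_j(y,y')-b\|e\|+\frac{\ell b^{1+\nu}}{1+\nu}\le D_j(y,y')-b\|e\|+\frac\ell2q^{\nu-1}b^2+\frac\ell2q^{1+\nu},$$
where the second step is the weighted AM–GM inequality. The choice $b=\|e\|q^{1-\nu}/\ell$ proves (10).

Take $q=R/(\sqrt d\,T^{3/2})$. By (6), $\ell q^\nu\le\gamma\sqrt T/R$, and hence $\ell q^{\nu-1}/\sqrt d\le B/R^2$. Let $\bar D=D(x,y_t)$ if $A\ge1$, and $\bar D=D(y_t,y_0)$ otherwise. Since $\|z_t\|_1\le\sqrt d$, the second moment of the last term of (8) is
$$\frac Md\|z_t\|_1\sum_j|z_{t,j}|\,\|\nabla c_j(y_t)-\nabla c_j(s)\|^2\le\frac M{R^2}\big(2B\langle z_t,\bar D\rangle+\gamma^2T\big).$$
By the choices of $N$ and $M$, each of the other two terms has second moment at most $M\gamma^2T/R^2$. The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Thus
$$\frac{a^2}{2\lambda M}\mathbb E_t\|p_t\|^2\le\frac{a^2}{6B}\big(3\gamma^2T+2B\langle z_t,\bar D\rangle\big)\le\frac{2B}T+\frac{a^2}3\langle z_t,\bar D\rangle .$$
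If $A\ge1$, the last term is at most $A\langle z_t,D(x,y_t)\rangle$. If $A<1$, it equals $\langle z_t,h_t-\hat h_t\rangle/3\le2B/3$. ∎

### Proof of Lemma 2

The minimizer $w_\mu$ exists because $f$ is $\sigma$-Lipschitz and $\mathcal W$ is compact. Since $(A+a)y_t=Ax+aw_t$,
$$Ac(x)+ac(w_\mu)=h_t+aJ(y_t)(w_\mu-w_t)+AD(x,y_t)+aD(w_\mu,y_t).$$
Apply (5), and then convexity of $\Psi$ at $\hat h_t$. Dropping $a\langle z_t,D(w_\mu,y_t)\rangle\ge0$, we get
$$\begin{aligned}\Psi(Ac(x))+a\rho(w_\mu)&\ge\Psi(Ac(x)+ac(w_\mu))\\&\ge\Psi(\hat h_t)+\langle z_t,h_t-\hat h_t\rangle+a\langle J(y_t)^\top z_t,w_\mu-w_t\rangle+A\langle z_t,D(x,y_t)\rangle .\end{aligned}$$
Smoothness of $\Psi$ and Lemma 1 give
$$\Psi(\hat h_t)+\langle z_t,h_t-\hat h_t\rangle\ge\Psi(h_t)-\frac{\|h_t-\hat h_t\|^2}{2B}\ge\Psi(h_t)-\frac{2B}T .$$
Add $a/\mu$ times the inequality $f(w_\mu)\ge f(w_t)+\langle f'(w_t),w_\mu-w_t\rangle$, and rearrange. ∎

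### Proof of Theorem 1

Write $e_A=4B/T+(2B/3)\mathbf 1\{A<1\}$. Nonexpansiveness of the projection gives
$$a\langle p_t,w_t-w_\mu\rangle\le\frac{\lambda M}2\big(\|w_t-w_\mu\|^2-\|w_{t+1}-w_\mu\|^2\big)+\frac{a^2}{2\lambda M}\|p_t\|^2 .$$
Combine this with Lemmas 1 and 2. The terms in $D$ cancel, so on $\{t<\tau\}$,
$$Q_t\le\frac{\lambda M}2\,\mathbb E_t\big[\|w_t-w_\mu\|^2-\|w_{t+1}-w_\mu\|^2\big]+e_A .$$
The event $\{t<\tau\}$ is determined before the draws of step $t$, and $\tau\le M$. We can therefore sum and take expectations:
$$\mathbb E\,\frac1{2M}\sum_{t<\tau}Q_t\le\frac\lambda4\,\mathbb E\big[\|w_0-w_\mu\|^2-\|w_\tau-w_\mu\|^2\big]+e_A\mathbb E\theta .\tag{11}$$

The update of $x$ can be written as
$$A^+x^+=(1-\theta)Ax+\frac1{2M}\sum_{t<\tau}a^2y_t ,$$
with nonnegative weights that sum to $A^+$. Hence the vector $A^+c(x^+)-(1-\theta)Ac(x)-\frac1{2M}\sum_{t<\tau}h_t$ is nonpositive and vanishes on $I$. Its projection onto $Z$ is zero. By (5) and convexity of $\Psi$,
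$$\Psi(A^+c(x^+))\le(1-\theta)\Psi(Ac(x))+\frac1{2M}\sum_{t<\tau}\Psi(h_t).$$
Also $A^+f(x^+)\le Af(x)+\frac a{2M}\sum_{t<\tau}f(w_t)$. So the first two terms of $\mathcal H$ together increase by at most $\frac1{2M}\sum_{t<\tau}Q_t$. By the parallelogram identity, the third term changes by exactly
$$-\frac\lambda4\big(\|w_0-w_\mu\|^2-\|w_\tau-w_\mu\|^2\big)-\frac\lambda8\|w_\tau-w_0\|^2 .$$
Adding these changes and using (11) proves the theorem. ∎

### Proof of Theorem 2

Since $A\le A^+\le a^2$, each epoch increases $\sqrt A$ by at least $\theta/2$. Since $a\ge1$, it increases $A$ by at least $\theta$. As $\theta\le1/2$, on every sample path
$$\sum_{\text{all epochs}}\theta\le2T+\frac12\le\frac{5T}2,\qquad\sum_{\text{epochs with }A<1}\theta\le\frac32 .\tag{12}$$
The Jacobian is bounded on $\mathcal W$, so $M\le M_{\max}$ for a deterministic $M_{\max}$. The run has $\sum2M\theta\le5TM_{\max}$ inner steps, and we may sum Theorem 1 over its epochs.

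Let $X$ count the epochs with $\tau<M$. Each of them has $\|w_\tau-w_0\|>r$. Initially $\mathcal H\le9B/2$. At the end, (5) and $A\ge T^2$ give $\mathcal H\ge T^2(\Phi_\mu(x)-\Phi_\mu^*)-B/2$. Therefore
$$T^2\,\mathbb E[\Phi_\mu(x)-\Phi^*_\mu]+\frac{9B}{8T}\,\mathbb EX\le\frac B2+\frac{9B}2+10B+B=16B .$$
Both terms on the left are nonnegative. This gives the error bound and $\mathbb EX\le15T$.

By (12), at most $5T$ epochs have $\tau=M$. The full passes thus cost at most $2d\cdot20T$ rows in expectation. The expected number of sampled rows is at most $\mathbb E\sum\tau d/M=2d\,\mathbb E\sum\theta\le5dT$. In the same way, the expected number of validation queries is $2(N/T)\,\mathbb E\sum\theta\le5N$. ∎

### Proof of Theorem 3

Assumption 3 and $z^*\in Z$ imply
$$f(w)-f^*\ge-\|z^*\|\rho(w)\quad\text{on }W.\tag{13}$$
Also $\Phi^*_\mu\le f^*/\mu$ for every $\mu$. Run $i\ge0$ uses $\mu_i=2^i\epsilon/\delta$. Let $x_i$ be its result, and let $\Gamma_i=\Phi_{\mu_i}(x_i)-\Phi^*_{\mu_i}\ge0$. Given that the run takes place, Theorem 2 yields $\mathbb E\Gamma_i\le\delta/8$.

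For $i\ge i_0$ we have $\mu_i\ge2\|z^*\|$, so (13) gives $\Gamma_i\ge\rho(x_i)/2$. By Markov's inequality, such a run fails the test with probability at most $1/4$. Run $i$ therefore takes place with probability at most $4^{-[i-i_0]_+}$. The algorithm stops almost surely, after at most $i_0+4/3$ runs in expectation. The test ensures $\rho(\bar w)\le\delta$.

For every $i$, we have $[f(x_i)-f^*]_+\le\mu_i\Gamma_i$. Since $\mu_{i_0}\le\max\{\epsilon/\delta,4\|z^*\|\}$,
$$\mathbb E[f(\bar w)-f^*]_+\le\frac\delta8\sum_{i\ge0}\mu_i4^{-[i-i_0]_+}\le\frac38\mu_{i_0}\delta\le\frac38\epsilon+\frac32\|z^*\|\delta .$$
By (13), the negative part is at most $\|z^*\|\delta$. This proves the objective bound.

A run and its test cost at most $46dT$ rows in expectation, and solving (6) for $T$ gives (9). Run $i$ has $N=4^{-i}(128\sigma R/\epsilon)^2$, so the validation counts sum to $O(\sigma^2R^2/\epsilon^2)$. ∎

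### Proof of Corollary 1

(a) Write $c=Pc-c^-$, where $c^-\ge0$ vanishes on $I$. At an output of Algorithm 1, Assumption 3 gives
$$z_{\min}\|c^-\|\le\langle z^*,c^-\rangle\le f-f^*+\|z^*\|\delta .$$
Hence $\mathbb E\|c\|\le\delta+(\epsilon/2+4\|z^*\|\delta)/z_{\min}$. For independent copies $Y,Y'$ of $\|c\|$, we have $\mathbb E\min\{Y,Y'\}^2\le\mathbb E[YY']=(\mathbb EY)^2$. The absolute objective error of the selected point is at most the sum of the two absolute errors.

(b) The function $v\mapsto f(u,v)+\langle z(u),c(u,v)\rangle$ is convex and stationary at $v^*(u)$. Thus $f(u,v^*(u))\le f(u,v)+\Lambda\rho(u,v)$. Apply Theorem 3. ∎

### Proof of Theorem 4

*Reduction.* Let $U$ be the ball of radius $R$ about the origin, $V=\mathbb R^d$, $w^{\rm in}=0$ and $I=\emptyset$. We will construct maps $\phi:\mathbb R^m\to\mathbb R^d$ that have nonnegative convex components, vanish at some $u^*\in U$, and have a $\nu$-Hölder Jacobian with constant $L$. Set
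$$g(u,v)=\frac\beta2\|v\|^2+\langle v,\phi(u)\rangle,\qquad f(u,v)=\sigma\|v\|,\qquad\beta=\frac{\sigma\delta}\epsilon .$$
Then $c=\beta v+\phi(u)$. Assumptions 1–3 hold with $w^*=(u^*,0)$, $f^*=0$ and $z^*=0$. A row query is equivalent to a query for $\phi_j$ and $\nabla\phi_j$. Since $0\le\phi_j\le[c_j]_++\beta|v_j|$, the assumed accuracy implies
$$\mathbb E\|\phi(\bar u)\|\le2\delta .\tag{14}$$

Let $n=\max\{1,\lceil128K/d\rceil\}$. Stop the algorithm, with output $0$, if it asks for more than $dn/32$ rows. By Markov's inequality this happens with probability at most $1/4$. Suppose that, for a random $\phi$, the stopped algorithm has $\|\phi(\bar u)\|\ge\Gamma$ with probability at least $1/2$. Then (14) gives $\delta\ge\Gamma/8$.

*Hidden coordinates.* We use a coordinate version of the random embedding argument of Woodworth and Srebro (2016). Split the coordinates of $u$ into blocks of length $H$. Mark one coordinate in each block, uniformly and independently. Each map below depends only on the marked coordinates. It comes with a threshold $\vartheta>0$ and a *lazy oracle*, which discloses marks one at a time and never uses an undisclosed mark.

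Call a query or output *lucky* if, when it is submitted, some undisclosed marked coordinate exceeds $\vartheta$ in absolute value. Against the lazy oracle, undisclosed marks remain uniform given the history. A point of $U$ has at most $R^2/\vartheta^2$ coordinates of that size, so it is lucky with probability at most $R^2/(\vartheta^2H)$. Choose $H$ so large that, with probability at least $3/4$, no submitted point is lucky. We check below that the lazy oracle answers correctly at points that are not lucky. On this event, the lazy run and the true run coincide.

*First instance: one chain scattered over the rows.* This adapts the construction of Carmon et al. (2021). Assume $\nu>0$ and $n\le d/2$. Let $\xi_1,\dots,\xi_n$ be the marked coordinates, and put $\xi_0=b=R/\sqrt n$ and $\vartheta=b/(16n)$. Draw distinct rows $j_1,\dots,j_n$ uniformly, and define
$$\Delta_t=[\xi_{t-1}-\xi_t-2\vartheta]_+,\qquad\phi_{j_t}=\frac L6\Delta_t^{1+\nu}.$$
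All other components are zero. Setting every marked coordinate to $b$ and the rest to zero gives a zero of $\phi$ in $U$.

Up to zero rows and columns and permutations, the Jacobian is $\frac L6(1+\nu)\,\mathrm{diag}(\Delta_t^\nu)$ times a fixed difference matrix of norm at most $2$. Also $|\Delta_t(u)^\nu-\Delta_t(u')^\nu|\le\sqrt2\,\|u-u'\|^\nu$. So the Hölder constant is at most $4\sqrt2L/6\le L$.

The lazy oracle keeps a counter $k$, initially zero. When $k<n$ and row $j_{k+1}$ is queried, it discloses mark $k+1$ and increases $k$. It then answers truthfully for rows $j_1,\dots,j_k$ and returns zero for all other rows. At a point that is not lucky, every link beyond the next undisclosed one has zero value and gradient. The answer is therefore correct.

When the counter reaches $k$, the row $j_{k+1}$ is uniform among $d-k\ge d/2$ rows. The probability that the next increase takes at most $d/16$ queries is thus at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $n/2$ increases are this fast. In that case $dn/32$ queries cannot bring the counter to $n$.

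Hence, with probability at least $1/2$, the output has $|\xi_n|\le\vartheta$. Then $\sum_t\Delta_t\ge b-(2n+1)\vartheta\ge b/2$, and Jensen's inequality gives
$$\|\phi(\bar u)\|\ge\frac L6\sqrt n\Big(\frac b{2n}\Big)^{1+\nu}\ge\frac{LR^{1+\nu}}{24}\,n^{-(2+3\nu)/2}.\tag{15}$$

*Second instance: an independent problem in each row.* We use the local smoothing idea of Guzmán and Nemirovski (2015). Give row $j$ its own $n$ marked coordinates $\xi^j\in\mathbb R^n$. Put $b=R/\sqrt{dn}$ and $\vartheta=b/(16n)$. For $1\le k\le n$, define
$$\psi_k(\xi)=\Big[\max_{1\le t\le k}(b-5t\vartheta-\xi_t)\Big]_+,\qquad\tilde\psi_k(\xi)=\min_{\xi'}\Big\{\psi_k(\xi')+\frac{\|\xi'-\xi\|^2}{2\vartheta}\Big\}.$$
Since $\psi_k$ is convex and $1$-Lipschitz, its Moreau envelope $\tilde\psi_k$ is convex and satisfies $\max\{0,\psi_k-\vartheta/2\}\le\tilde\psi_k\le\psi_k$. The minimizer $\xi'$ lies within distance $\vartheta$ of $\xi$. The gradient $(\xi-\xi')/\vartheta$ has norm at most one and is $1/\vartheta$-Lipschitz.

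Set $\phi_j=\frac L2\vartheta^\nu\tilde\psi_n(\xi^j)$. Since $\min\{2,t\}\le2t^\nu$, each gradient has Hölder constant $L$. The rows have disjoint supports, so the Jacobian has the same constant. Setting all marked coordinates to $b$ and the rest to zero again gives a zero of $\phi$ in $U$.

At the $k$th query to row $j$, for $k\le n$, the lazy oracle discloses the $k$th mark of that row and answers with $\tilde\psi_k$ in place of $\tilde\psi_n$. Later queries are answered truthfully. If the point is not lucky, then $|\xi'_t|\le2\vartheta$ for all $t\ge k$ and all $\xi'$ within distance $\vartheta$ of $\xi^j$. On this ball the pieces with $t>k$ lie below piece $k$, so $\psi_k=\psi_n$. The two envelopes then have the same minimizer, value and gradient.

At least $d/2$ rows are queried fewer than $n$ times. If the output is not lucky, each such row has $|\xi_n^j|\le\vartheta$, and hence $\tilde\psi_n(\xi^j)\ge b-(5n+\frac32)\vartheta\ge b/2$. With probability at least $3/4$,
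$$\|\phi(\bar u)\|\ge\sqrt{\frac d2}\cdot\frac L4\vartheta^\nu b\ge\frac{LR^{1+\nu}}{100}\,d^{-\nu/2}n^{-(1+3\nu)/2}.\tag{16}$$

*Combining the instances.* If $\nu=0$ or $n>d/2$, then $d^\nu\le2n$. In that case (16) implies (15) with $150$ in place of $24$. So in all cases $\delta\ge\Gamma/8$ yields
$$n\ge\Big(\frac\kappa{1200}\Big)^{\frac2{2+3\nu}},\qquad n\ge\Big(\frac{\kappa}{1200\,d^{\nu/2}}\Big)^{\frac2{1+3\nu}} .$$
Since $\kappa>1200$, we have $n\ge2$. Therefore $K\ge d(n-1)/128\ge dn/256$, which proves the first claim.

*Uniform algorithms.* Now take $n=\lfloor4K/d\rfloor+1$. Use the second construction in row 1 only, with $b=R/\sqrt n$, and set the other rows to zero. Stop the algorithm if it asks for row 1 an $n$th time. The expected number of queries to this row is at most $K/d$, so it is stopped with probability at most $1/4$.

Only the queries to row 1 and the output matter for luckiness, and there are at most $n$ of them. With probability at least $1/2$, the original algorithm therefore has
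$$\|\phi(\bar u)\|\ge\frac L4\vartheta^\nu b\ge\frac{LR^{1+\nu}}{64}\,n^{-(1+3\nu)/2}.$$
By (14), $n\ge(\kappa/256)^{2/(1+3\nu)}>1$. Hence $K\ge d(n-1)/4\ge dn/8$, which proves the second claim. ∎
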